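# WHICH LEVELS, AND HOW MANY? SCALING LAWS FOR OPTIMAL NUMBER FORMATS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scaling laws for low precision are derived for a given number format, and they call for a number of bits that grows like the logarithm of the model size. They do not say how much of this cost is due to the format. We optimize over all scalar formats for the weights of random-feature regression with width $M$, spectrum $j^{-a}$ and exact-arithmetic loss $M^{-(b-1)}$. For $a>2$, the best loss with $r$ nonzero weight magnitudes has the exponent $(b-1)\big(1-(1-2/a)^r\big)$. A one-pass greedy rule attains it. No quantizer that commits the weights in a fixed order, a class that contains GPTQ, does better with any format. Under a conjectured threshold for random discrepancy problems, no polynomial-time algorithm does better with any table of floating-point values. Where: the optimal levels are powers of two whose exponents are spaced geometrically. How many: to match exact arithmetic up to a constant, $\log_2\log\log M+O(1)$ bits are necessary and sufficient, whereas floating point needs $\log_2\log M+O(1)$ bits and integers need $\Theta(\log M)$.

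## 1 INTRODUCTION

The weights of large models are stored in many formats: small integers, short floating-point numbers, ternary values with one scale (Ma et al., 2024), and lookup tables (Dettmers et al., 2023). Fitted scaling laws describe the cost of low precision as a smaller effective number of parameters (Kumar et al., 2025). Theoretical laws have taken the format and the rounding rule as given. Zhang et al. (2026) treat two classes of quantization noise in power-law regression. Wang & Mahoney (2026) analyze SGD with stochastically rounded floating-point features. They find that the bits must grow logarithmically with scale, and that a fixed precision lowers the exponent of the loss.

In the forward product the cause is cancellation: accurate weights have a norm that grows with the width, while the prediction stays of order one. Rounded weights lie outside the exact recursion of Wang & Mahoney. Yet in their experiment comparing rounding sites, the weights in the forward product cause most of the penalty. An analysis of one format cannot tell whether such a cost is intrinsic. This paper therefore asks:

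*Over all number formats, what is the best scaling law that low-precision weights can follow, and which format attains it?*

A second line of work improves the rounding rule. GPTQ rounds the weights one after another and compensates each error with the remaining weights (Frantar et al., 2023; Chee et al., 2023). WaterSIC gives every coordinate its own grid spacing, and at high rate it comes within 0.255 bit of the rate–distortion limit (Ordentlich & Polyanskiy, 2026). Li (2026) determines the worst-case gap between the two after a random rotation. These results concern one scale and $M$ scales. We determine the law in between, with no high-rate assumption, in the power-law random-feature model (Paquette et al., 2024; Lin et al., 2024).

Our contributions are as follows.

- **The scaling law of the best format** (§3). With $r$ nonzero magnitudes, a model of width $M$ can match an exact model of width $M^{1-(1-2/a)^r}$, up to a constant that does not depend on $r$.
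- **Matching lower bounds** (§3). No sequential quantizer has a better exponent, for any real levels. This bound is unconditional. A reduction extends it to all polynomial-time algorithms, including quantization-aware training with a learned floating-point table, under a threshold conjecture taken from Bogdanov et al. (2025).
- **Where to put the levels, and when to use them** (§4.1). The optimal levels are doubly exponentially spaced. They are used from coarse to fine, on a shrinking set of modes.
- **How many bits are needed** (§4.2). Every fixed number of bits loses part of the exponent, but the loss is doubly exponentially small in the number of bits. A triple logarithm of the width removes it.

Appendix A reviews related work. Appendices B–E contain the proofs.

## 2 MODEL, FORMATS, AND SEQUENTIAL QUANTIZERS

**Data, target, and random features.** We use the model of Wang & Mahoney (2026), with $d\ge 2M$. Inputs are $x\sim N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma=\mathrm{diag}(\lambda_j)$ and $\lambda_j\asymp j^{-a}$. The target $\theta$ has independent coordinates $\theta_j\sim N(0,\vartheta_j)$ with $\lambda_j\vartheta_j\asymp j^{-b}$. Labels are $y=x^\top\theta+N(0,\sigma^2)$. The frozen map $S\in\mathbb R^{M\times d}$ has i.i.d. $N(0,1/M)$ entries, and the predictor is $v^\top Sx$.

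Write $Z=\sqrt M S^\top$. Its columns $\xi_1,\dots,\xi_M$ are standard Gaussian vectors, one for each feature. The excess risk is

$$\mathcal E(v)=\tfrac12\|S^\top v-\theta\|_\Sigma^2=\frac1{2M}\big\|Zv-\sqrt M\theta\big\|_\Sigma^2. \tag{1}$$

With real weights its minimum is of order $M^{1-b}$. We call the coordinates of $\mathbb R^d$ *modes*.

**The regime.** We assume $1<b<a+1$, so that accurate weights have a growing norm. We also assume $a>2$. For $a\le2$ a single magnitude already keeps the exponent (Remark B.2). Define

$$\gamma=1-\frac2a,\qquad M_r=M^{1-\gamma^r},\qquad r_*=\Big\lceil\frac{\ln\ln M}{\ln(1/\gamma)}\Big\rceil . \tag{2}$$

We call $M_r$ the *effective width*. Note that $M_{r_*}\ge M/e$.

**Formats.** A format with $r$ *levels* is a subset of $\{0,\pm\Delta_1,\dots,\pm\Delta_r\}$, for arbitrary reals $\Delta_i>0$. Every table of $2^p$ values has at most $2^p$ levels, and at most $2^p-1$ if it contains zero. Binary or ternary weights with $r$ group scales also have at most $r$ levels.

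**Sequential quantizers.** Let $\omega$ collect the training data, the calibration data and all random choices, with $(\theta,\omega)$ independent of $S$. Put

$$\mathcal F_t=\sigma\big(\theta,\ \omega,\ S^\top S,\ \xi_1,\dots,\xi_t\big),\qquad 0\le t\le M. \tag{3}$$

A *sequential quantizer with $r$ levels* chooses an $\mathcal F_0$-measurable format with $r$ levels. It then chooses weights $v_t$ in that format, with $v_t$ measurable with respect to $\mathcal F_t$. Its running time is unrestricted. Through $S^\top S$ it knows the whole problem up to a rotation of feature space, including the span and the scatter matrix of the features still to come.

This class contains the usual post-training methods. Ridge regression and SGD started at zero return $w=Sh$ with $h$ measurable with respect to $\mathcal F_0$. Hence $w_t$ is known at time $t$, and round-to-nearest and stochastic rounding are sequential.

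GPTQ in a fixed column order is sequential as well. Let $\hat\Sigma$ be its calibration covariance and $\lambda>0$ its damping. Let $S_t$ consist of rows $t,\dots,M$ of $S$, and let $f=M^{-1/2}\sum_{s<t}(v_s-w_s)\xi_s$. At step $t$, GPTQ rounds the sum of $w_t$ and the first entry of

$$-(S_t\hat\Sigma S_t^\top+\lambda I)^{-1}S_t\hat\Sigma f=-S_t(\hat\Sigma S_t^\top S_t+\lambda I)^{-1}\hat\Sigma f .$$

This entry is $\mathcal F_t$-measurable, because $S_t^\top S_t=S^\top S-M^{-1}\sum_{s<t}\xi_s\xi_s^\top$.

## 3 FROM GREEDY ROUNDING TO A SCALING LAW FOR FORMATS

**One level on $m$ modes.** The algorithm keeps the residual $e=\sqrt M\hat\theta-\sum_s v_s\xi_s$, where $\hat\theta$ estimates the target. Its only operation is the following task.

> **Task $(\Delta,m)$.** While $\|e_{\le m}\|>2\Delta m$, take the next unused feature $t$. If $\langle(\xi_t)_{\le m},e_{\le m}\rangle>0$, set $v_t=\Delta$ and subtract $\Delta\xi_t$ from $e$. Otherwise set $v_t=0$.

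Each feature shortens $e_{\le m}$ by a constant multiple of $\Delta$ on average (Lemma B.1). A level therefore has a *reach* of about $\Delta M$ and a *resolution* of about $\Delta m$.

These two quantities suggest the schedule. Suppose that we aim for $\|e\|_\Sigma^2\approx U$. The level $\Delta_i$ leaves an error $\Delta_i^2m^{2-a}$ on the modes near $m$. This is acceptable for $m\ge h_i$, where $\Delta_i=\sqrt U h_i^{a/2-1}$. The first $h_i$ modes must be repaired by the next level, whose reach must cover what is left: $\Delta_{i+1}M\approx\Delta_ih_i$. This gives $h_i\approx M^{1-\gamma}h_{i+1}^\gamma$, and $r$ steps of this recursion lead from $1$ to $M_r$.

Below, $\lfloor s\rfloor_2$ is the largest power of two that is at most $s$.

> **Algorithm 1** (parameters $r\ge1$ and a small constant $\varepsilon>0$)
>
> 1. Replace $r$ by $\min(r,r_*)$. Put $n_i=\varepsilon M2^{-i}$, $h_r=1$ and $h_{i-1}=n_i^{1-\gamma}h_i^\gamma$ for $i=r,\dots,1$.
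> 2. Put $m_i=\lfloor h_i\rfloor_2$, $U=Mh_0^{1-b}$ and $\Delta_i=\lfloor2^{-i}\sqrt U\,h_i^{a/2-1}\rfloor_2$.
> 3. Let $\hat\theta$ be the least-squares fit of $\lceil M^b\rceil$ labels on the first $m_0$ input coordinates, extended by zeros.
> 4. For $i=1,\dots,r$, run the tasks $(\Delta_i,m)$ for $m=m_{i-1},\,m_{i-1}/2,\,\dots,\,m_i$. Stop if the features run out. Give unused features the weight zero.

**Theorem 1** (the law is attained). *For every $\delta>0$ there are $\varepsilon,C,M_0$ such that the following holds for all $M\ge M_0$ and all $r\ge1$. Algorithm 1 returns weights that take the value zero and at most $r$ deterministic powers of two, and with probability at least $1-\delta$,*

$$\mathcal E(v)\le C\,M_r^{1-b}=C\,M^{-(b-1)(1-(1-2/a)^r)} .$$

We prove Theorem 1 in Appendix B. The algorithm is a sequential quantizer, and step 4 takes $O(M^2)$ operations. It needs no sign bit.

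**No sequential quantizer does better.** Formats are often tuned by trying many candidates. We therefore bound the best of $J$ runs, which may use different formats and different rules.

**Theorem 2** (the law is optimal over all formats). *There are $c,M_0>0$ such that the following holds for all $M\ge M_0$ and all $r,J\ge1$. Take any $J$ sequential quantizers with $r$ levels each. With probability at least $1-1/M$, all $J$ outputs satisfy*

$$\mathcal E(v)\ge c\,\big(r\ln(JM)\,M_r\big)^{1-b}.$$

We prove Theorem 2 in Appendices C and D. For fixed $r$ and $J$, the two theorems agree up to a power of $\ln M$. Even $\exp(M^{o(1)})$ runs leave the exponent unchanged. For fixed $r$, this covers an exhaustive search over all tables whose entries have $O(\log M)$ bits.

**Polynomial-time algorithms.** Quantization-aware training revisits every weight many times and is not sequential. To cover it we use the contracting hypergrid vector (CHV) problem of Bogdanov et al. (2025). Given a standard Gaussian $A\in\mathbb R^{m\times n}$, the problem asks for

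$$X\in\mathbb Z^n,\qquad \|X\|_\infty\le B,\qquad \|AX\|<\kappa\sqrt m\,\|X\|. \tag{4}$$

They solve (4) efficiently at $\kappa\approx\sqrt{m/n}/B$, up to logarithms, and propose this value as the computational threshold. Their evidence is an overlap gap just below it, and hardness under worst-case lattice assumptions for $\kappa\ll1/(B\sqrt n)$. We need the threshold only up to polynomial factors.

**Conjecture 3** (the CHV threshold). *For all constants $\delta,C>0$, no randomized polynomial-time algorithm solves (4) at $\kappa=n^{-\delta}\sqrt{m/n}/B$ with probability at least $n^{-C}$ for infinitely many $(m,n,B)$ with $m\le n\le m^C$ and $B\le m^C$.*

Let $\mathbb F_p=\{0\}\cup\{\pm2^s(1+j2^{-p}):s\in\mathbb Z,\ 0\le j<2^p\}$ be the floating-point numbers with $p$ mantissa bits and an unbounded exponent.

**Theorem 4** (the law is optimal in polynomial time). *Assume Conjecture 3. Let $d\le M^{O(1)}$, and let the $\lambda_j$ and $\vartheta_j$ be computable in polynomial time. Fix $r$, $p$ and $\eta>0$. Suppose that a randomized polynomial-time algorithm receives $(S,\theta)$ and returns $v\in\mathbb F_p^M$ with at most $r$ distinct nonzero magnitudes. Then*

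$$\Pr\big[\mathcal E(v)\le M^{-\eta}M_r^{1-b}\big]=M^{-\omega(1)} .$$

We prove Theorem 4 in Appendix E. The table may depend on the instance in any way. An algorithm that knows $(S,\theta)$ can generate its own data, so the bound applies to every polynomial-time training procedure. Algorithm 1 meets it with $p=0$.

## 4 WHERE, WHEN AND HOW MANY LEVELS

> **Rules for choosing a weight format in this model.**
> - Spend the bits on dynamic range. The optimal format has no mantissa.
> - Space the exponents geometrically.
> - Use the coarse levels first, and keep the fine levels for the leading modes.
> - Use about $\ln\ln M/\ln(1/\gamma)$ levels. More can gain only a constant factor.

### 4.1 Where and when: the position and the order of the levels

Up to a common scale and factors $2^{O(i)}$, the levels of Algorithm 1 are

$$\Delta_i\propto M^{-(a/2-1)\gamma^{\,r-i}} .$$

Each exponent is $a/(a-2)$ times the one before. At $a=4$, each level is the square of the previous one, as in $\frac12,\frac14,\frac1{16},\frac1{256}$. The level $\Delta_i$ is used after all coarser ones, and it looks only at the first $m_{i-1}$ modes.

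The lower bounds show that the spacing cannot be wider. Suppose that a format leaves a wide band of magnitudes empty. The weights below the band have too little reach to repair the weights above it. The large weights must then cancel among themselves, below their own resolution (Proposition C.2). A sequential quantizer cannot arrange this (Lemma D.1), and a polynomial-time algorithm that did so would refute Conjecture 3. Counting the bands that must be occupied gives the law.

### 4.2 How many: bits against width

A table of $p$ bits holds zero and $r=2^p-1$ levels. It keeps the fraction $1-\gamma^{2^p-1}$ of the exact-arithmetic exponent, and no other $p$-bit table containing zero keeps more.

Table 1: Fraction of the exponent $b-1$ kept by the best table that contains zero (Theorems 1 and 2).

| spectrum | 1 bit | 2 bits | 3 bits |
|---|---|---|---|
| $a=3$ | 0.667 | 0.963 | 0.9995 |
| $a=4$ | 0.500 | 0.875 | 0.992 |
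| $a=6$ | 0.333 | 0.704 | 0.941 |

Say that a sequence of formats *keeps the exact law* if some sequential quantizers with values in them reach $\mathcal E(v)=O(M^{1-b})$ with probability at least $\frac12$. Integer and floating-point formats may carry an arbitrary overall scale.

**Corollary 5** (three kinds of format). *The least number of values in a format that keeps the exact law is:*

1. *$(1+o(1))\ln\ln M/\ln\frac a{a-2}$ among all formats, that is, $\log_2\log\log M+O(1)$ bits;*
2. *$\Theta(\log M)$ among binary floating-point formats, that is, $\log_2\log M+O(1)$ bits;*
3. *$M^{\Theta(1)}$ among integer formats, that is, $\Theta(\log M)$ bits.*

We prove Corollary 5 in Appendix D.

The same result can be read in terms of group scales. The output of Algorithm 1 consists of $r$ consecutive groups, and group $i$ takes only the values $0$ and $\Delta_i$. Thus one bit per weight and $r_*$ scales for the whole vector keep the exact law. The forward product then needs only additions and $r_*$ shifts. Asymptotically no fewer scales suffice for binary or ternary weights.

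## 5 CONCLUSION AND LIMITATIONS

For the weights of the power-law model, a logarithmic number of bits is a cost of the format and the rounding rule. When both are optimized, the cost falls to a triple logarithm. It does not disappear: for $a>2$, every fixed number of levels lowers the exponent, by the fraction $(1-2/a)^r$.

The results have four limits. First, the features are frozen and linear, and the activations are exact, so the laws of Wang & Mahoney (2026) for rounded features are unaffected. Second, Algorithm 1 uses the eigenbasis of $\Sigma$ and a high-precision residual while it runs. Third, the unconditional lower bound does not cover repeated passes or a column order computed from the features. Those are covered only by Theorem 4, which rests on a conjecture and requires floating-point table entries. We claim no lower bound for unrestricted algorithms with unlimited time. Finally, for fixed $r$ a power of $\ln M$ separates the upper and lower bounds.

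## REFERENCES

N. Bansal and J. Spencer. On-line balancing of random inputs. *Random Structures & Algorithms*, 57(4), 2020.

A. Bogdanov, A. Rosen, N. Vafa, and V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331, 2025.

J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

T. Dettmers, A. Pagnoni, A. Holtzman, and L. Zettlemoyer. QLoRA: Efficient finetuning of quantized LLMs. *NeurIPS*, 2023.

E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. *ICLR*, 2023.

D. Gamarnik, E. Kızıldağ, W. Perkins, and C. Xu. Algorithms and barriers in the symmetric binary perceptron model. *FOCS*, 2022.

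D. Gamarnik, E. Kızıldağ, W. Perkins, and C. Xu. Geometric barriers for stable and online algorithms for discrepancy minimization. *COLT*, 2023.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

T. Kumar et al. Scaling laws for precision. *ICLR*, 2025.

R. Li. How much does random rotation help GPTQ? Sharp worst-case rate gaps in the high-rate regime. arXiv:2611.01669, 2026.

L. Lin, J. Wu, S. Kakade, P. Bartlett, and J. Lee. Scaling laws in linear regression: Compute, parameters, and data. *NeurIPS*, 2024.

E. Lybrand and R. Saab. A greedy algorithm for quantizing neural networks. *JMLR*, 22, 2021.

S. Ma et al. The era of 1-bit LLMs: All large language models are in 1.58 bits. arXiv:2402.17764, 2024.

O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.

E. Paquette, C. Paquette, L. Xiao, and J. Pennington. 4+3 phases of compute-optimal neural scaling laws. *NeurIPS*, 2024.

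V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

Z. Wang and M. W. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074, 2026.

D. Zhang, X. Tang, Y. Liang, and D. Zou. Scaling laws for precision in high-dimensional linear regression. arXiv:2602.19241, 2026.

## A RELATED WORK AND NOTATION

**Rounding with error feedback.** Lybrand & Saab (2021) analyze greedy sequential quantization of network weights. Chee et al. (2023) bound the error of GPTQ-type rounding on one grid by a multiple of $(\operatorname{tr}H^{1/2})^2$, for an incoherent Hessian $H$. They also prove optimality among rules with linear feedback. Their trace is bounded exactly when $a>2$, so the threshold $a=2$ and the upper exponent for $r=1$ can be anticipated from their bound. Our contribution is the law for every $r$, the format that attains it, and its optimality over formats and nonlinear rules.

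**Discrepancy.** The step inside a task is a variant of the online balancing rule of Bansal & Spencer (2020), in the Euclidean form of Bogdanov et al. (2025). Lowering the step size during the run is also due to Bogdanov et al., who halve it repeatedly on a fixed isotropic problem. Algorithm 1 shrinks the set of modes as well, which lets it skip almost all of those step sizes.

Gamarnik et al. (2022) conjectured the binary version of the threshold in Conjecture 3. Vafa & Vaikuntanathan (2025) related it to lattice problems. Gamarnik et al. (2023) and Bogdanov et al. (2025) prove lower bounds for online algorithms that know nothing about later columns. Lemma D.1 also reveals the scatter matrix of those columns, which is needed to cover GPTQ.

**Doubly exponential grids.** A recursion of the same form governs batched bandits, where $\log\log T$ batches suffice and the lower bounds look for an empty interval in a grid (Perchet et al., 2016; Gao et al., 2019).

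**Notation.** $u_{\le m}$ and $u_I$ are restrictions to sets of coordinates. Constants $c,C>0$ depend only on $a,b,\sigma^2$ and the constants in the power laws, unless stated otherwise. We use three standard facts.

- **(G1)** A standard Gaussian $m\times n$ matrix with $m\ge n$ has all singular values in $[\sqrt m-\sqrt n-s,\ \sqrt m+\sqrt n+s]$, except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001).
- **(G2)** $\chi^2_m\in[m/2,4m]$, except with probability $2e^{-m/16}$.
- **(G3)** If $\phi$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then $\Pr(|\phi_1|>s/\sqrt n)\le2e^{-s^2/2}$. A subset of the sphere of diameter $s\le1$ has probability at most $s^{n-1}$.

## B PROOF OF THEOREM 1

We run the algorithm on an infinite i.i.d. supply of features, and then show that $M$ of them suffice.

**Lemma B.1** (one task). *Suppose that the task $(\Delta,m)$ starts from the residual $e$, uses $\tau$ features, and ends with the residual $e'$. Conditionally on the past,*

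$$\mathbb E\tau\le\frac{4\|e_{\le m}\|}{\Delta},\qquad \mathbb E\,e_j'^2=e_j^2+\frac{\Delta^2}2\,\mathbb E\tau\quad(j>m).$$

*Proof.* Let $q$ and $q^+$ be the first $m$ coordinates of the residual before and after one step, so that $\|q\|>2\Delta m$. For a standard Gaussian $\zeta\in\mathbb R^m$,

$$\mathbb E\big[\langle\zeta,q\rangle\mathbf 1_{\langle\zeta,q\rangle>0}\big]=\frac{\|q\|}{\sqrt{2\pi}},\qquad \mathbb E\big[\|\zeta\|^2\mathbf 1_{\langle\zeta,q\rangle>0}\big]=\frac m2 .$$

Since $\|q^+\|\le(\|q^+\|^2+\|q\|^2)/(2\|q\|)$, we get

$$\mathbb E\|q^+\|\le\|q\|-\frac\Delta{\sqrt{2\pi}}+\frac{\Delta^2m}{4\|q\|}\le\|q\|-\frac\Delta4 .$$

The norm is nonnegative, so optional stopping gives the first claim.

For $j>m$, the decision at step $t$ is independent of $(\xi_t)_j$. Hence $e_j$ is a martingale during the task, with conditional variance $\Delta^2/2$ per step. As $\mathbb E\tau<\infty$, the second claim follows. □

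**The schedule.** Since $M_{r_*}\ge M/e$, we may assume $r\le r_*$. Then $2^r$ is at most a power of $\ln M$, so $n_r\ge1=h_r$ for large $M$. If $h_i\le n_i$, then $h_i\le h_{i-1}\le n_i\le n_{i-1}$. By downward induction,

$$1\le h_i\le h_{i-1}\le n_i,\qquad h_{i-1}^{a/2}=n_i\,h_i^{a/2-1}\qquad(1\le i\le r). \tag{5}$$

Unrolling the recursion and using $(1-\gamma)\sum_{i\ge1}i\gamma^{i-1}=a/2$ gives

$$h_0=\prod_{i=1}^rn_i^{(1-\gamma)\gamma^{i-1}}\ge\varepsilon\,2^{-a/2}M_r. \tag{6}$$

**The estimate of the target.** Put $k=m_0$ and $N=\lceil M^b\rceil$. Given $\theta$, regression on the first $k$ coordinates is a Gaussian linear model with noise variance $s^2=\sigma^2+\|\theta_{>k}\|_\Sigma^2$. Least squares is unbiased, with covariance $s^2\,\mathrm{diag}(\lambda_j^{-1})_{j\le k}/(N-k-1)$. We have $\mathbb Es^2\le C$ and $N\ge\max(k^b,2k+2)$, so

$$\mathbb E\|\hat\theta-\theta\|_\Sigma^2\le Ck^{1-b},\qquad \mathbb E\|\hat\theta\|^2\le Ck^{a-b+1}. \tag{7}$$

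The estimate $\hat\theta$ is independent of the features.

**The number of features.** Call $(\Delta_i,m_{i-1})$ the *opening* task of level $i$. For $i=1$, Lemma B.1 with (7) and (5) gives

$$\mathbb E\tau\le C\sqrt U h_0^{a/2}/\Delta_1\le Cn_1 .$$

For $i\ge2$, the previous task ended with $\|e_{\le m_{i-1}}\|\le2\Delta_{i-1}m_{i-1}$. Hence

$$\mathbb E\tau\le 8\Delta_{i-1}m_{i-1}/\Delta_i\le32\,h_{i-1}^{a/2}/h_i^{a/2-1}=32n_i .$$

Every other task $(\Delta,m)$ follows $(\Delta,2m)$. It starts with $\|e_{\le m}\|\le4\Delta m$, so $\mathbb E\tau\le16m$. Each power of two below $k$ occurs once among these tasks.

The total number $T$ of features used thus satisfies $\mathbb ET\le C\sum_in_i+16k\le C\varepsilon M$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so that $\Pr(T>M)\le\delta/2$.

**The final residual.** Let $m\le k$ be a power of two. The last task of dimension $m$, say $(\Delta,m)$, ends with $\sum_{m/2<j\le m}e_j^2\le4\Delta^2m^2$. All later tasks have dimension at most $m/2$, so Lemma B.1 gives their effect on these modes. The modes $j>k$ start at zero, and the lemma applies to them in every task. Since $\sum_{j>m}\lambda_j\le Cm^{1-a}$,

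$$\mathbb E\|e\|_\Sigma^2\le C\sum_{\text{tasks }(\Delta,m)}\Delta^2\big(m^{2-a}+m^{1-a}\,\mathbb E\tau\big). \tag{8}$$

Consider the tasks of level $i$. As $a>2$, their first terms sum to at most $C\Delta_i^2m_i^{2-a}\le C4^{-i}U$. For a task that is not opening, the second term is at most 16 times the first. For the opening task, (5) bounds the second term by

$$C4^{-i}U\,h_i^{a-2}\,h_{i-1}^{1-a}\,n_i=C4^{-i}U\,\frac{h_{i-1}}{n_i}\le C4^{-i}U .$$

Summing over $i$ gives $\mathbb E\|e\|_\Sigma^2\le CU=CMh_0^{1-b}$.

On the event $T\le M$, we have $\mathcal E(v)\le\|e\|_\Sigma^2/M+\|\hat\theta-\theta\|_\Sigma^2$. The right side has mean at most $Ch_0^{1-b}$. Markov's inequality and (6) complete the proof. □

**Remark B.2** ($1<a\le2$). Take $k=\lfloor\varepsilon M\rfloor_2$ and one level $\Delta\asymp k^{(a-b+1)/2}/(\varepsilon\sqrt M)$. Run the tasks $m=k,k/2,\dots,1$. Again $\mathbb ET\le C\varepsilon M$. Now (8) gives a risk of order $M^{1-b}$ for $a<2$, and at most of order $M^{1-b}\ln M$ for $a=2$.

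## C AN EMPTY BAND FORCES A CANCELLATION

The statements of this appendix hold for all weight vectors, however they were found. We first record the known approximation floor (Lin et al., 2024) in the form we need.

**Lemma C.1.** *With probability at least $1-2e^{-M/16}$, every $v\in\mathbb R^M$ has $\mathcal E(v)\ge cM^{1-b}$.*

*Proof.* The vector $(\Sigma^{1/2}\theta)_{\le2M}$ is Gaussian, independent of $S$, with covariance at least $cM^{-b}I$. The vectors $(\Sigma^{1/2}S^\top v)_{\le2M}$ lie in a subspace of codimension at least $M$. The squared distance to that subspace stochastically dominates $cM^{-b}\chi_M^2$. Apply (G2). □

Fix an integer $k\le M$. Let $I=\{k+1,\dots,2k\}$ and put

$$g=Z_I^\top\theta_I/\|\theta_I\|\in\mathbb R^M,$$

where $Z_I$ consists of the rows of $Z$ indexed by $I$. For $m<k$, let $\Pi_m\in\mathbb R^{m\times d}$ have orthonormal rows that are supported on the first $m+1$ coordinates and are orthogonal to $\theta$. Choose $\Pi_m$ as a function of $\theta$, and put $Y^{(m)}=\Pi_mZ$. The matrix with first row $g^\top$ and remaining rows $Y^{(m)}$ is a standard Gaussian $(m+1)\times M$ matrix.

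For $L\ge1$ and $h\ge L$, define

$$\alpha(h)=\frac{k^{(1-b)/2}\,h^{a/2}}{\sqrt M},\qquad h'=(C_1LM)^{1-\gamma}h^\gamma .$$

**Proposition C.2** (empty band). *There are constants $c_0>0$, $C_1\ge1$, $C_2\ge3$ and an event $\Omega_k$ of probability at least $1-Ce^{-ck}$ with the following property. On $\Omega_k$, every $v$ with $\mathcal E(v)\le c_0k^{1-b}$ satisfies (i) and (ii).*

*(i) Some entry has $|v_t|>\alpha(k/C_2)$.*

*(ii) Let $h\ge L$ and $C_2h'\le k$. Suppose that no $|v_t|$ lies in the band $(\alpha(h),\alpha(h')]$. Put $m=\lceil h\rceil$ and $u_t=v_t\mathbf 1\{|v_t|>\alpha(h')\}/\alpha(h')$. Then*

$$\|Y^{(m)}u\|\le\frac mL,\qquad\langle g,u\rangle\ge M,\qquad\frac{\sqrt M}2\le\|u\|\le M^C. \tag{9}$$

*Proof.* Let $\Omega_k$ be the event that

- $\|\theta_I\|^2\ge ck^{a-b+1}$ and $\|\theta_{\le2M}\|\le M^C$;
- $\|g\|\le2\sqrt M$;
- the first $2M$ rows of $Z$ have all singular values in $[\sqrt M/4,\,3\sqrt M]$.

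Its probability follows from (G1) and (G2). Write $f=Zv-\sqrt M\theta$. By (1), $\|f\|_\Sigma^2\le2c_0Mk^{1-b}$.

(i) For small $c_0$, we have $\|f_I\|^2\le Cc_0Mk^{a-b+1}\le M\|\theta_I\|^2/4$. Hence, for large $C_2$,

$$\langle g,v\rangle\ge\tfrac12\sqrt M\|\theta_I\|\ge cM\alpha(k)\ge3M\alpha(k/C_2). \tag{10}$$

Any set of entries of magnitude at most $\alpha(k/C_2)$ contributes at most $\|g\|\sqrt M\alpha(k/C_2)\le2M\alpha(k/C_2)$ to $\langle g,v\rangle$. So a larger entry exists.

(ii) The number $h'$ is a weighted geometric mean of $h$ and $C_1LM$, and $h'<M$. Therefore $h\le h'$, and $m+1\le3h\le k$. Since $\Pi_m\theta=0$,

$$\|Y^{(m)}v\|=\|\Pi_mf\|\le\|f_{\le m+1}\|\le Ch^{a/2}\|f\|_\Sigma\le CM\alpha(h).$$

Write $v=\alpha(h')u+v^\circ$. The band is empty, so $\|v^\circ\|_\infty\le\alpha(h)$. This gives $\|Y^{(m)}v^\circ\|\le3M\alpha(h)$. Using $h'^{a/2}=C_1LMh^{a/2-1}$, we obtain

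$$\|Y^{(m)}u\|\le CM\frac{\alpha(h)}{\alpha(h')}=\frac{Ch}{C_1L}\le\frac mL$$

for large $C_1$.

By (10) and the bound that follows it, $\alpha(h')\langle g,u\rangle\ge M\alpha(k/C_2)\ge M\alpha(h')$. Thus $\langle g,u\rangle\ge M$ and $\|u\|\ge M/\|g\|\ge\sqrt M/2$.

Finally, $\frac14\sqrt M\|v\|\le\|f_{\le2M}\|+\sqrt M\|\theta_{\le2M}\|\le M^C$ and $\alpha(h')\ge M^{-C}$. This bounds $\|u\|$ from above. □

**Counting the bands.** Given $r$ and $L$, put

$$H_i=L(C_1M)^{1-\gamma^i}\quad(0\le i\le r),\qquad k=\lceil C_2H_r\rceil. \tag{11}$$

Then $H_i'=H_{i+1}$ and $M^{2/a}\le k\le CLM_r$. We take $c_0$ smaller than the constant of Lemma C.1.

**Corollary C.3.** *Outside an event of probability $Ce^{-cM^{2/a}}$, the following holds. If $v$ has at most $r$ distinct nonzero magnitudes and $\mathcal E(v)\le c_0k^{1-b}$, then $k\le M$, and (9) holds with $h=H_i$ for some $0\le i<r$.*

*Proof.* If $k>M$, Lemma C.1 excludes such a $v$. Otherwise work on $\Omega_k$. The $r$ bands $(\alpha(H_i),\alpha(H_{i+1})]$ are disjoint, and none extends above $\alpha(k/C_2)$. By Proposition C.2(i), one magnitude lies above all of them. The other $r-1$ magnitudes leave some band empty, and part (ii) applies to it. □

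## D PROOFS OF THEOREM 2 AND COROLLARY 5

The next lemma shows that a sequential rule cannot produce the cancellation in (9).

**Lemma D.1** (resolution of a sequential rule). *Let $\ell\ge1$, $r\le M$ and $C\ell^2\le m\le M$. Let $Y=\Pi Z$, where $\Pi$ is a function of $\theta$ with $m$ orthonormal rows. Let $F$ be an $\mathcal F_0$-measurable set of at most $2r+1$ numbers, each of which is zero or has magnitude at least one. Let $u_t\in F$ be $\mathcal F_t$-measurable. Then, except with probability $CMe^{-c\ell^2}$,*

$$\|Yu\|\ge\frac c{r\ell}\,\min\big(m,\sqrt m\,\|u\|\big).$$

*Proof.* Let $\zeta_t$ be the columns of $Y$. Put $Y_t=(\zeta_t,\dots,\zeta_M)$ and $q_t=\sum_{s\le t}u_s\zeta_s$.

Multiplying $(\xi_t,\dots,\xi_M)$ on the right by a fixed orthogonal matrix preserves the law of $(\theta,\omega,Z)$. It also fixes every variable that generates $\mathcal F_{t-1}$ in (3). Hence

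$$\text{given }\mathcal F_{t-1},\text{ the law of }Y_t\text{ is invariant under right multiplication by orthogonal matrices.} \tag{12}$$

Let $n=\lceil m/16\rceil\le m/8$ and $t_0=M-n$. We treat the first $t_0$ steps and the last $n$ steps separately.

*Step 1: the first $t_0$ steps.* By (12), the vector $Y_t^\top q_{t-1}$ is conditionally rotation invariant. Its first entry is $\langle\zeta_t,q_{t-1}\rangle$. By (G3), except with probability $2e^{-\ell^2/2}$,

$$|\langle\zeta_t,q_{t-1}\rangle|\le\frac{\ell\,\|Y_t\|\,\|q_{t-1}\|}{\sqrt{M-t+1}} .$$

For $t\le t_0$ we have $M-t+1\ge m/16$. So (G1) gives $\|Y_t\|\le9\sqrt{M-t+1}$, except with probability $2e^{-m/2}$. Put $\ell_1=9\ell$. With (G2) and a union bound, we may assume that

$$|\langle\zeta_t,q_{t-1}\rangle|\le\ell_1\|q_{t-1}\|,\qquad\|\zeta_t\|^2\ge m/2\qquad(t\le t_0).$$

It follows that

$$\|q_t\|^2\ge\|q_{t-1}\|^2-2\ell_1|u_t|\,\|q_{t-1}\|+\tfrac m2u_t^2. \tag{13}$$

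We claim that, for all $t\le t_0$,

$$\|q_t\|^2\ge\min\Big\{\Big(\frac m{16\ell_1}\Big)^2,\ \frac m4\sum_{s\le t}u_s^2\Big\}. \tag{14}$$

This holds at $t=0$, and a step with $u_t=0$ changes nothing. Suppose that $|u_t|\ge1$.

- If $\|q_{t-1}\|\le m/(8\ell_1)$, then (13) gives $\|q_t\|^2\ge\|q_{t-1}\|^2+mu_t^2/4$, which preserves (14).
- Otherwise, minimizing (13) over $u_t$ gives $\|q_t\|^2\ge(1-2\ell_1^2/m)\|q_{t-1}\|^2\ge\|q_{t-1}\|^2/4$. Hence $\|q_t\|\ge m/(16\ell_1)$.

This proves (14).

*Step 2: the last $n$ steps.* Put $q=q_{t_0}$ and $Y'=Y_{t_0+1}\in\mathbb R^{m\times n}$. By (G1), the singular values of $Y'$ lie in $[\sqrt m/2,\,2\sqrt m]$, except with probability $2e^{-cm}$. Let $\eta=1/(32(2r+1))$. We show that, with high probability,

$$\|q+Y'w\|\ge\eta\|q\|\qquad\text{for all }w\in F^n. \tag{15}$$

Both $q$ and $F$ are $\mathcal F_{t_0}$-measurable. By (12), we may replace $Y'$ with $Y'O$, where $O$ is an independent Haar orthogonal matrix. We then condition on everything except $O$.

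Fix $w\in F^n$ and suppose that $\|q+Y'Ow\|<\eta\|q\|$. Then $2\sqrt m\|w\|\ge\|Y'Ow\|>\|q\|/2$. Moreover, $Ow$ lies in a fixed set of diameter at most $4\eta\|q\|/\sqrt m\le16\eta\|w\|$. By (G3), this has probability at most $(16\eta)^{n-1}$. A union bound over $w$ shows that (15) fails with probability at most

$$(2r+1)^n(16\eta)^{n-1}=(2r+1)2^{1-n}.$$

*Step 3: conclusion.* Let $w$ consist of the last $n$ entries of $u$, so that $Yu=q+Y'w$. By (15), $\|q\|\le\|Yu\|/\eta$. Also $\sqrt m\|w\|\le2\|Y'w\|\le2\|Yu\|+2\|q\|$. Together with (14), these give

$$\min\big(m,\sqrt m\|u\|\big)\le16\ell_1\|q\|+\sqrt m\|w\|\le Cr\ell\,\|Yu\| .$$

The failure probabilities sum to at most $CMe^{-c\ell^2}$. □

**Proof of Theorem 2.** Put $\ell^2=C_3\ln(JM)$ and $L=C_4r\ell^2$, and define $k$ by (11). If $k>M$, the claim follows from Lemma C.1. Assume $k\le M$, which implies $r\le M$.

Fix one quantizer and one index $0\le i<r$. Form $u$ as in Proposition C.2(ii) with $h=H_i$, whether or not that band is empty. The threshold $\alpha(H_{i+1})$ is deterministic, so $u$ satisfies the hypotheses of Lemma D.1 with $m=\lceil H_i\rceil\ge L$. For large $C_3$, the conclusion of the lemma holds for all $Jr$ choices, except with probability $1/(2M)$.

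Suppose that some output has $\mathcal E(v)\le c_0k^{1-b}$. Outside the exceptional event of Corollary C.3, one of its vectors $u$ satisfies (9). Since $\|u\|\ge\sqrt M/2\ge\sqrt m/2$,

$$\frac{cm}{2r\ell}\le\|Y^{(m)}u\|\le\frac mL .$$

This is false for large $C_4$. Hence all outputs have $\mathcal E(v)>c_0k^{1-b}\ge c\,(LM_r)^{1-b}$. □

**Proof of Corollary 5.** *Sufficiency.* Apply Theorem 1 with $r=r_*$. The format has $r_*+1$ values and keeps the exact law. Its levels are powers of two, with $\Delta_1/\Delta_r\le2^rM^{a/2-1}\le M^{a/2}$ for large $M$. So they lie in a floating-point format with $O(\log M)$ values and no mantissa. They also lie in an integer format with $O(M^{a/2})$ values.

*Necessity in part 1.* Let a format with $r\le\ln M$ levels keep the exact law. Theorem 2 with $J=1$ gives $M^{\gamma^r}\le Cr\ln M$. Hence $\gamma^r\ln M\le2\ln\ln M+O(1)$, and

$$r\ln(1/\gamma)\ge\ln\ln M-\ln\ln\ln M-O(1).$$

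*Necessity in parts 2 and 3.* Let a format with $r$ levels keep the exact law, and let $R$ be the ratio of its largest level to its smallest. Take $k=\lfloor cM\rfloor$, with $c$ so small that $\mathcal E(v)\le c_0k^{1-b}$ with probability at least $\frac12$. Take $h=L=Cr\ln M$ as in the previous proof, so that $h'=L(C_1M)^{2/a}$.

Suppose first that $C_2h'\le k$. Proposition C.2(ii) and Lemma D.1 show that some level is at most $\alpha(h')$. Part (i) gives a level above $\alpha(k/C_2)$. Hence $R\ge(k/(C_2h'))^{a/2}$. If $C_2h'>k$, the same inequality holds because $R\ge1$. In both cases,

$$R^{2/a}\,r\ln M\ge cM^\gamma .$$

In a binary floating-point format, consecutive levels differ by a factor of at most two. So $R\le2^r$, which forces $r\ge c\ln M$. In an integer format $R\le r$, which forces $r\ge M^c$. □

## E PROOF OF THEOREM 4

As in the definition of CHV, inputs are real numbers. The reduction adds only linear algebra and Gaussian sampling. Constants in this appendix may also depend on $r$, $p$, $\eta$ and the algorithm.

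Suppose that an algorithm reaches $\mathcal E(v)\le M^{-\eta}M_r^{1-b}$ with probability at least $M^{-C}$, for infinitely many $M$. Put $L=M^{\eta/(2(b-1))}$ and define $k$ by (11). For large $M$, we have $M^{-\eta}M_r^{1-b}\le c_0k^{1-b}$. By Corollary C.3, there is a fixed index $i$ such that (9) holds with $h=H_i$, with probability at least $M^{-C}$, for infinitely many $M$.

**Step 1: an integer vector that hits a target.** Let $\beta=\alpha(H_{i+1})$. Every element of $\mathbb F_p$ of magnitude above $\beta$ is an integer multiple of $2^{-p}\lfloor\beta\rfloor_2$. Therefore

$$X=\frac{2^p\beta}{\lfloor\beta\rfloor_2}\,u$$

is an integer vector. The factor in front of $u$ lies in $[2^p,2^{p+1})$.

Let $m=\lceil H_i\rceil+1$. Let $W\in\mathbb R^{m\times M}$ have first row $g^\top$ and remaining rows $Y^{(m-1)}$. On $\Omega_k$, (9) gives

$$\|X\|_\infty\le B:=\lceil M^C\rceil,\qquad M\le\langle g,X\rangle\le M^C,\qquad\|Y^{(m-1)}X\|\le2^{p+1}m/L .$$

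The integer part of $\langle g,X\rangle$ takes only polynomially many values. Also $m\ge L$. So there is an integer $\rho\in[M,M^C]$ such that, with probability at least $M^{-C_5}$,

$$X\in\mathbb Z^M,\qquad\|X\|_\infty\le B,\qquad\|WX-(\rho,0,\dots,0)^\top\|\le\epsilon:=2^{p+2}m/L. \tag{16}$$

Since $m\le M\le\rho$, we have $\epsilon\le\rho/2$ for large $M$. The reduction guesses $\rho$ uniformly at the start, which costs a polynomial factor in its success probability.

**Step 2: hitting any target of norm $\rho$.** Given a standard Gaussian $W\in\mathbb R^{m\times M}$, we can build a regression instance around it. Draw $\theta$. Let $P\in\mathbb R^{m\times d}$ have the orthonormal rows $\theta_I^\top/\|\theta_I\|$, extended by zeros, and $\Pi_{m-1}$. Draw a standard Gaussian $\tilde Z$, and put

$$Z=P^\top W+(I-P^\top P)\tilde Z .$$

Then $(Z,\theta)$ has the law of the model, and $PZ=W$. Running the algorithm on it yields (16) with probability at least $M^{-C_5}$.

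Now let $z\in\mathbb R^m$ have norm $\rho$. Choose an orthogonal $O$ with $Oz=(\rho,0,\dots,0)^\top$. For a fresh Gaussian block $A'\in\mathbb R^{m\times M}$, apply the construction to $W=OA'$. Success means $\|A'X-z\|\le\epsilon$, and it can be checked.

Try up to $\lceil M^{C_5+1}\rceil$ fresh blocks, and give the unsuccessful ones the coefficient zero. Some block succeeds, except with probability $e^{-M}$. We call this procedure *hitting $z$*.

**Step 3: a solution of CHV.** Let $A\in\mathbb R^{m\times n}$ be standard Gaussian, with $n=2M^{C_6}$ for a large integer $C_6$. Give the first $n/2$ columns the coefficient $B$, and let $q$ be their weighted sum. By Markov's inequality, $\|q\|\le B\sqrt{nm}$ with probability at least $\frac12$. The other $n/2$ columns supply the fresh blocks.

While $\|q\|>2\rho$, hit $-\rho q/\|q\|$ and add the resulting combination of columns to $q$. Each round lowers $\|q\|$ by at least $\rho-\epsilon\ge1$. When $\|q\|\le2\rho$, write $-q=z_1+z_2$ with $\|z_1\|=\|z_2\|=\rho$, and hit both.

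There are at most $B\sqrt{nm}+2$ rounds, each using at most $2M^{C_5+2}$ columns. For large $C_6$ the supply suffices, and all rounds succeed except with exponentially small probability.

The combined coefficient vector $\bar X\in\mathbb Z^n$ satisfies

$$\|\bar X\|_\infty\le B,\qquad\|\bar X\|\ge B\sqrt{n/2},\qquad\|A\bar X\|\le2\epsilon .$$

Therefore

$$\frac{\|A\bar X\|}{\sqrt m\,\|\bar X\|}\le\frac{2\sqrt2\,\epsilon}{B\sqrt{nm}}\le\frac{2^{p+4}}L\cdot\frac{\sqrt{m/n}}B .$$

The number $L$ is at least a fixed positive power of $n$. Since $m\ge L$, both $n$ and $B$ are polynomial in $m$. The reduction runs in polynomial time and succeeds with inverse-polynomial probability for infinitely many $M$. This contradicts Conjecture 3. □
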